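# From Spectral Shapes to Global Rates in Differentiable Games: An Exponential Price and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the eigenvalues of a game's Jacobian say about the global cost of finding its stationary point. Suppose that, at every point, the spectrum lies in a set $K$ and the Jacobian departs from normality by a factor at most $M$. Every linearization can then be solved at the rate predicted by $K$, after a transient logarithmic in $M$. We show that the nonlinear game behaves very differently. For the usual shapes with condition number $\kappa$, from cooperative to adversarial, and for large $M$, the dimension-free complexity of deterministic methods is $\kappa^{M^{\Theta(1)}}\log(1/\varepsilon)$. For a general shape, tractability is decided on the real axis. A global linear rate exists if $K$ misses one of the two real half-lines. If the interior of $K$ meets both and $M$ is a large enough constant, no deterministic method can guarantee any progress. The lower bounds allow derivatives of all orders. They come from convex integration, which hides non-real eigenvalues from every Jacobian of a smooth vector field.

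## 1 Introduction

Methods for differentiable games are often designed through the eigenvalues of the Jacobian of the game's vector field. Eigenvalues near the positive real axis describe cooperative games, and those near the imaginary axis describe adversarial ones. A method acts on them as a polynomial, which gives its local rate.

Azizian et al. (2020a) analyzed extragradient (EG) across this whole range. Their local rate depends on three spectral quantities: $\min\Re\lambda$, $\min|\lambda|$ and $\max|\lambda|$. One of their aims was to turn this analysis into a global guarantee. To do so, they replaced the three quantities by the strong monotonicity constant and the extreme singular values. These are coarser, and monotonicity excludes many games whose spectrum is favorable everywhere.

This raises a basic question. If the spectral analysis is accurate at every point, how fast can the nonlinear game be solved? For affine games, non-normality only delays the onset of the spectral rate. We show that for nonlinear games it changes the exponent of the condition number, and can make the problem intractable. Our contributions are the following.

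- In §4 we construct smooth vector fields whose Jacobians all have a prescribed spectral shape, while their average Jacobian has prescribed non-real eigenvalues. The non-normality needed is only polynomial in the inverse angle between these eigenvalues and the real axis.
- In §5 we derive lower bounds for all deterministic methods. They are exponential in a power of $M$ for every shape, and infinite for shapes that straddle the origin along the real axis. This is our main result.
- In §6 we give a nested extrapolation method that converges globally without monotonicity. It matches the finite lower bounds up to the power of $M$.

| Spectral shape | Affine games | Nonlinear games (§5, §6) |
|---|---|---|
| Annular sector in $\Re\lambda\ge0$ | $O(\kappa^2\log(M/\varepsilon))$ with EG | $\kappa^{M^{\Theta(1)}}\log(1/\varepsilon)$ |
| Misses a real half-line | $O_K(\log(M/\varepsilon))$ | $\exp(M^{\Theta(1)})\log(1/\varepsilon)$ |
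| Interior meets both half-lines | $O_K(\log(M/\varepsilon))$ | $\infty$ |

*Table 1: Dimension-free number of queries a deterministic method needs to reduce the distance to the solution by a factor $\varepsilon\le1/2$. Here $\kappa\ge2$, and $M$ exceeds a threshold that does not depend on $\varepsilon$ (nor on $\kappa$ in the first row).*

## 2 Related Work

**Spectral shapes** were introduced for games by Azizian et al. (2020b), who derived optimal local rates from polynomial approximation. The lower bounds of Azizian et al. (2020a,b), Ibrahim et al. (2020) and Shugart and Altschuler (2025) use affine vector fields. They therefore cannot exceed the middle column of Table 1.

**Gaps between local and global behavior** are known for particular dynamics. The heavy-ball method tuned for quadratics can cycle (Lessard et al., 2016). A flow whose Jacobian is stable everywhere can diverge, as in the counterexample of Cima et al. (1997) to the Markus–Yamabe conjecture. Such examples leave open whether another method attains the spectral rate. In strongly convex minimization one does, up to a constant factor in the iteration count (Nesterov, 2004).

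**Global methods without monotonicity** include Hamiltonian gradient descent (Abernethy et al., 2019) and damped Newton (Polyak and Tremba, 2017). Their guarantees involve a Lipschitz constant for the Jacobian. Su et al. (2026) remove this assumption for gradient fields with Hessian spectrum in $[-L,-\gamma]\cup[\gamma,L]$, using $O((L/\gamma)^2\log(1/\varepsilon))$ queries. Theorem 2(iii) shows that no such result follows from a comparable spectrum and bounded non-normality alone.

**Convex integration** originates with Nash (1954) and was developed by Gromov (1986); see also Spring (1998). Lemma 2 is a version of its basic step, which we prove in full. We combine it with classical pole placement, a positivity theorem of Pólya (1928), and the resisting oracle of Nemirovsky (1992). Making higher derivatives uninformative at the queries is also the approach of Jang and Ryu (2026) for fixed-point problems. We know of no earlier use of convex integration in oracle lower bounds for games.

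Notation is collected in §A, and the proofs follow in §B–§E.

## 3 Background and motivation

### 3.1 Games with a prescribed spectral shape

The vector field $v:\mathbb R^d\to\mathbb R^d$ of a game stacks the gradient of each player's loss with respect to that player's own parameters. Every smooth $v$ arises in this way: take $d$ scalar players and integrate $v_i$ in the $i$-th variable. As in Azizian et al. (2020a), the goal is a stationary point $\omega^*$, that is, a zero of $v$.

A *shape* is a compact set $K\subset\mathbb C\setminus\{0\}$ that is symmetric about the real axis, has non-empty interior and has connected complement.

**Definition 1.** For $M\ge1$, let $\mathcal M_d(K,M)$ be the set of real $d\times d$ matrices $J$ such that
$$\|p(J)\|\le M\max_{\lambda\in K}|p(\lambda)|\quad\text{for every complex polynomial }p.\tag{1}$$
Let $\mathcal V_d(K,M)$ be the set of $C^1$ vector fields with $\nabla v(\omega)\in\mathcal M_d(K,M)$ for all $\omega$.

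Condition (1) says that the spectral analysis of any polynomial method is accurate up to the factor $M$. It holds if $J$ has its spectrum in $K$ and a matrix of eigenvectors with condition number at most $M$. We write $\mathcal O_d(K,M)$ for the interior of $\mathcal M_d(K,M)$.

**Lemma 1.**

(i) *If $J\in\mathcal M_d(K,M)$ and $z\notin K$, then $\|(J-zI)^{-1}\|\le M/\operatorname{dist}(z,K)$.*

(ii) *Every $v\in\mathcal V_d(K,M)$ has a unique stationary point.*

(iii) *If $N$ is real and normal with spectrum in $\operatorname{int}K$, and $P$ is real with $\|P\|\|P^{-1}\|<M$, then $PNP^{-1}\in\mathcal O_d(K,M)$.*

By Runge's theorem, some real polynomial has $p(0)=1$ and $\max_K|p|\le1/2$. Its powers solve every affine game of the class in $O_K(\log(M/\varepsilon))$ evaluations.

**Example 1** (From cooperative to adversarial). For a closed interval $I\subset[0,\pi/2]$ of positive length, let
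$$S_I(\gamma,L)=\{\lambda:\ \gamma\le|\lambda|\le L,\ |\arg\lambda|\in I\},\qquad\kappa=L/\gamma .$$
The game is cooperative when $I$ is near $0$ and adversarial when $I$ is near $\pi/2$. On affine games with these shapes, EG needs $O(\kappa^2\log(M/\varepsilon))$ steps, by (1) and Azizian et al. (2020a, Thm. 4). The shape $\{\Re\lambda\ge\mu,\ \gamma\le|\lambda|\le L\}$ of that theorem contains $S_{[0,\pi/3]}(\gamma,L)$ whenever $0\le\mu\le\gamma/2$.

**Example 2** (Two clusters). Let $K$ be the union of the closed discs of radius $1/100$ around $1$ and $-1$. The polynomial $1-\lambda^2$ is smaller than $1/40$ in modulus on $K$, so every linearization is very easy.

### 3.2 Methods and oracle model

A *deterministic method* starts at $\omega_0=0$, queries $\omega_0,\dots,\omega_{T-1}$ and outputs $\omega_T$. Each point is an arbitrary function of the earlier answers and of $K,M,T,d$.

In our lower bounds, a query returns the germ of $v$ at the point, and hence all its derivatives. This covers the gradient method, EG, optimistic and momentum methods, consensus optimization and Newton's method. Our upper bound uses only values of $v$.

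## 4 Hiding eigenvalues in nonlinear games

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $\Delta(z_1,\dots,z_n)$ be the real matrix that multiplies the $j$-th complex coordinate by $z_j$. It is normal, with eigenvalues $z_j$ and $\bar z_j$.

**Definition 2.** A set $\Lambda\subset\mathbb C$ is *hidden in $(K,M)$* if the following holds for every finite list $z_1,\dots,z_n\in\Lambda$, with repetitions allowed. There are a matrix $A=\Delta(z_1,\dots,z_n,a_1,\dots,a_k)$, of size $d=2(n+k)$, and a smooth $\mathbb Z^d$-periodic map $\phi:\mathbb R^d\to\mathbb R^d$ such that
$$A+\nabla\phi(x)\in\mathcal O_d(K,M)\quad\text{for all }x .$$

The fields $x\mapsto Ax+\phi(Nx)/N$ then belong to $\mathcal V_d(K,M)$ and converge uniformly to $x\mapsto Ax$ as $N\to\infty$. The eigenvalues $z_j$ govern their behavior at large scale, even when no Jacobian displays them.

The sets we hide are circles, and annuli with two thin slits along the real axis:
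$$\Lambda(\gamma,L,\alpha)=\{z:\ \gamma\le|z|\le L,\ \alpha\le|\arg z|\le\pi-\alpha\}.$$

**Theorem 1.** *There is an absolute constant $b>0$ such that the following holds for every shape $K$, with $\alpha=\frac12M^{-b}$.*

(i) *For $M\ge M_0(K)$, the set $\Lambda(1,2,\alpha)$ is hidden in $(K,M)$.*

(ii) *If $K\supset S_I(\gamma,L)$ with $L\ge2\gamma$, and $M\ge M_0(I)$, then $\Lambda(\gamma,L,\alpha)$ is hidden in $(K,M)$.*

(iii) *If $\operatorname{int}K$ contains real numbers $\lambda_-<0<\lambda_+$, and $M\ge M_0(K)$, then the circle with diameter $[\lambda_-,\lambda_+]$ is hidden in $(K,M)$.*

**Why the real axis is special.** A fast oscillation in one direction changes the Jacobian by a rank-one term, and the characteristic polynomial is affine along such changes. Consider a path of real polynomials that never vanish at a given point. If the point is real, their values there have constant sign, so the average cannot vanish. If it is not real, the values can turn around zero and cancel. The proof uses this to double the imaginary part of an eigenvalue at the cost of a constant factor in $M$, and then repeats.

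A first consequence concerns the standard methods.

**Corollary 1.** *For every shape $K$ and $M\ge M_0(K)$, there are $d$ and a smooth $v\in\mathcal V_d(K,M)$ on which the gradient method and EG diverge geometrically from some initial point, for every positive step size.*

This holds even when $K$ is an arbitrarily small disc around $1$.

## 5 Global lower bounds

We now show that hidden eigenvalues slow down every method as much as true ones would.

**Proposition 1.** *Let $\Lambda$ be an infinite compact set hidden in $(K,M)$. Suppose that $|p(0)|\le\Gamma\max_\Lambda|p|$ for all complex polynomials of degree at most $T$. Then there is a dimension $d$ in which, for every deterministic method, some smooth $v\in\mathcal V_d(K,M)$ satisfies*
$$\|\omega_0-\omega^*\|=1,\qquad\|\omega_T-\omega^*\|\ge1/\Gamma .$$

Combining this with Theorem 1 gives our main result.

**Theorem 2.** *Let $K$ be a shape and let $b$ and $M_0$ be as in Theorem 1. In each case below and for every $T$, there is a dimension $d$ with the following property. For every deterministic method, some smooth $v\in\mathcal V_d(K,M)$ with $\|\omega_0-\omega^*\|=1$ satisfies the stated bound.*

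(i) *If $M\ge M_0(K)$,*
$$\|\omega_T-\omega^*\|\ge\exp\big(-8T\,2^{-M^b}\big).$$

(ii) *If $K\supset S_I(\gamma,L)$, $\kappa=L/\gamma\ge2$ and $M\ge M_0(I)$,*
$$\|\omega_T-\omega^*\|\ge\exp\big(-8T\,\kappa^{-M^b}\big).$$

(iii) *If $\operatorname{int}K$ meets both real half-lines and $M\ge M_0(K)$,*
$$\|\omega_T-\omega^*\|\ge1 .$$

**Comparison with the spectral rate.** For affine games, $M$ costs $O_K(\log M)$ additional queries, once. By (i), for nonlinear games it costs on the order of at least $2^{M^b}$ queries for each digit of accuracy. By (ii), no bound of the form $C(M)\kappa^q\log(1/\varepsilon)$ holds with a fixed exponent $q$, however large $C(M)$ is. In particular, the spectral rate of Azizian et al. (2020a) cannot be made global by changing the method.

**Intractable shapes.** Part (iii) applies to Example 2. All constants of the class are fixed, the stationary point is unique, and every linearization is solved at a fast linear rate. Yet no dimension-free number of queries guarantees a point better than the initial one.

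**Scope.** The hard fields are $C^\infty$ and uniformly Lipschitz, but their second derivatives are not uniformly bounded. Some such feature is unavoidable, because damped Newton converges quadratically after a number of steps determined by those derivatives and the other constants (Polyak and Tremba, 2017). The global EG theorem of Azizian et al. (2020a) does not bound them either.

## 6 Global convergence by nested extrapolation

It remains to see whether the complexity in cases (i) and (ii) can be finite at all. Let $K$ miss $(-\infty,0]$. If it misses $[0,\infty)$ instead, replace $v$ by $-v$. Set
$$\gamma=\min_K|\lambda|,\quad L=\max_K|\lambda|,\quad\kappa=\frac L\gamma,\quad\theta=\inf_{s\ge0}\frac{\operatorname{dist}(-s,K)}{\gamma+s}\in(0,1].$$
For shapes in the closed right half-plane, $\theta\ge1/\sqrt2$.

The method is a quantitative form of the classical continuation of resolvents along a half-line. Define
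$$s_0=0,\qquad h_j=\frac{\operatorname{dist}(-s_j,K)}{6M},\qquad s_{j+1}=s_j+h_j,$$
and let $n$ be the first index with $s_n\ge4ML$. The operator $R_j(\cdot,u)$ improves an approximate solution of $v(\omega)+s_j\omega=u$:

- $R_n(\omega,u)=(u-v(\omega))/s_n$ is one extrapolation step.
- For $j<n$, $R_j(\cdot,u)$ applies the map $\omega\mapsto R_{j+1}(\omega,u+h_j\omega)$ twice.

**Theorem 3.** *For every $v\in\mathcal V_d(K,M)$, the iterates $\omega^{(k+1)}=R_0(\omega^{(k)},0)$ satisfy*
$$\|\omega^{(k)}-\omega^*\|\le M^2\kappa\,4^{-k}\,\|\omega^{(0)}-\omega^*\|.$$
*Each iteration uses at most $2(5M\kappa)^{5M/\theta}$ evaluations of $v$.*

**Corollary 2.** *Let $K$ be a shape with $S_I(\gamma,L)\subset K\subset S_{[0,\pi/2]}(\gamma,L)$ and $\kappa\ge2$. For $M\ge M_1(I)$ and $\varepsilon\le1/2$, the optimal dimension-free number $T_\varepsilon$ of deterministic queries satisfies*
$$\tfrac18\,\kappa^{M^b}\log(1/\varepsilon)\ \le\ T_\varepsilon\ \le\ \kappa^{M^2}\log(1/\varepsilon).$$

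**Interpretation of the exponent.** The method uses only a bound on $\|\nabla v\|$ and bounds on its resolvent at real points. Hadamard's theorem turns the latter into global inequalities. Corollary 2 says that all the remaining information in (1), including the distinction between cooperative and adversarial spectra, can at best change the power of $M$.

## 7 Conclusion

We determined the global deterministic complexity of games with a prescribed spectral shape, up to the power of the non-normality constant. A free real half-line gives a dimension-free linear rate, but the exponent of the condition number grows polynomially with $M$. If the interior of the shape meets both half-lines and $M$ is large, no such rate exists.

Our argument does not identify the exact power of $M$, and its thresholds $M_0$ are not explicit. It does not decide the tractability of shapes that meet both half-lines but touch one of them only at boundary points. Finally, the hard field is adapted to the queries, so the complexity of randomized methods remains open.

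## A Notation

Norms are Euclidean or spectral, and smooth means $C^\infty$. We write $\mathbb H$ for the open upper half-plane and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We abbreviate $\mathcal O_d(K,M)$ to $\mathcal O$. This set is invariant under orthogonal conjugation. For $z\in\mathbb H$ and $w\in\mathbb H^m$, set
$$q_z=(X-z)(X-\bar z),\qquad\chi_w=q_{w_1}\cdots q_{w_m}.$$

We use three classical theorems.

- **Runge.** If $K$ is compact with connected complement, a function holomorphic near $K$ is a uniform limit of polynomials on $K$.
- **Hadamard–Lévy.** If $f:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $\sigma_{\min}(\nabla f)\ge r>0$ everywhere, then $f$ is a diffeomorphism and $\|f(x)-f(y)\|\ge r\|x-y\|$. See Azizian et al. (2020a, Lem. 2 and its proof).
- **Pólya.** If a real homogeneous polynomial $F$ is positive on the simplex $\{y\ge0,\ \sum y_i=1\}$, then all coefficients of $(\sum y_i)^NF$ are positive for all large $N$.

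## B Complement for §3

*Proof of Lemma 1.* (i) Choose polynomials $p_k$ converging to $1/(\lambda-z)$ uniformly on $K$. By (1), $p_k(J)$ converges to a matrix of norm at most $M/\operatorname{dist}(z,K)$, and $(J-zI)p_k(J)\to I$.

(ii) Apply (i) at $z=0$, then the Hadamard–Lévy theorem.

(iii) The matrix $J=PNP^{-1}$ satisfies (1) with a constant smaller than $M$. Surround its distinct eigenvalues by disjoint small discs in $\operatorname{int}K$. Cauchy's formula on their boundaries gives $\|p(J')-p(J)\|\le o(1)\max_K|p|$ as $J'\to J$, uniformly in $p$. So (1) holds near $J$. ∎

## C Proofs of §4

### C.1 Convex integration

The first lemma realizes a mean-zero family of rank-one perturbations by a smooth map. The direction $c$ may vary with the point and need not be a gradient.

**Lemma 2.** *Let $c:\mathbb T^d\to\mathbb R^d$ and $g:\mathbb T^d\times[0,1]\to\mathbb R^d$ be continuous, with $\int_0^1g(x,s)\,ds=0$ for all $x$. For every $\eta>0$ there are a smooth $\phi:\mathbb T^d\to\mathbb R^d$ and a continuous $\sigma:\mathbb T^d\to[0,1]$ such that*
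$$\|\nabla\phi(x)-g(x,\sigma(x))\,c(x)^T\|\le\eta\quad\text{for all }x.$$

*Proof.* Fix $\epsilon>0$. For an integer $k\ge3$, let $Q_1,\dots,Q_n$ be the open cubes of side $2/k$ centered at the points of the grid $k^{-1}\mathbb Z^d$ in $\mathbb T^d$. Each point lies in at most $2^d$ of them, and the concentric closed cubes $Q_j'$ of side $1/k$ cover the torus. Take $k$ so large that, on $Q_j$, the field $c$ is within $\epsilon$ of its value $c_j$ at the center.

Choose a smooth $\xi_j:\mathbb T^d\to\mathbb R$ with gradient $c_j$ on $Q_j$. Choose a continuous $r_j:\mathbb T^d\to[0,1]$ equal to $0$ on $Q_j'$ and to $1$ outside a compact subset of $Q_j$. Let $\tau(t)=2\operatorname{dist}(t,\mathbb Z)$. This map sends the uniform measure on any unit interval to the uniform measure on $[0,1]$.

We construct continuous maps $\sigma_j:\mathbb T^d\times[0,1]\to[0,1]$, starting from $\sigma_0(x,s)=s$. Write
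$$m_j(x)=\int_0^1g(x,\sigma_j(x,s))\,ds,$$
so that $m_0=0$. Given $\sigma_{j-1}$, define
$$G_j(x,t)=\int_0^1g\big(x,\sigma_{j-1}(x,\tau(t+r_j(x)s))\big)\,ds-m_{j-1}(x).$$
This function is continuous and bounded by $2\|g\|_\infty$. It is $1$-periodic with mean zero in $t$, and it vanishes where $r_j(x)=1$.

By mollification, there is a smooth $\tilde G_j$ within $\epsilon$ of $G_j$ that is periodic with mean zero in $t$ and vanishes for $x$ outside a compact subset of $Q_j$. For a large $N_j$, set
$$\phi_j(x)=\frac1{N_j}\int_0^{N_j\xi_j(x)}\tilde G_j(x,t)\,dt,\qquad\sigma_j(x,s)=\sigma_{j-1}\big(x,\tau(N_j\xi_j(x)+r_j(x)s)\big).$$
The primitive of $\tilde G_j$ in $t$ is periodic, so
$$\nabla\phi_j(x)=\tilde G_j(x,N_j\xi_j(x))\,c_j^T+O(1/N_j).$$
Moreover, $m_j(x)-m_{j-1}(x)=G_j(x,N_j\xi_j(x))$. For $N_j$ large enough, therefore,
$$\|\nabla\phi_j-(m_j-m_{j-1})c^T\|\le C\epsilon\,\mathbf 1_{Q_j},\qquad C=1+\|c\|_\infty+2\|g\|_\infty .$$
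Summing over $j$, the map $\phi=\sum_j\phi_j$ satisfies $\|\nabla\phi-m_nc^T\|\le2^dC\epsilon$.

If $x\in Q_j'$, then $\sigma_j(x,\cdot)$ is constant, and so is $\sigma_l(x,\cdot)$ for every $l\ge j$. Hence $\sigma_n(x,s)=\sigma(x)$ does not depend on $s$, and $m_n(x)=g(x,\sigma(x))$. Take $\epsilon=\eta/(2^dC)$. ∎

### C.2 Moving one eigenvalue

The next lemma writes a polynomial with an unwanted non-real root as an average of polynomials whose roots lie in a given disc or its conjugate.

**Lemma 3.** *Let $Z\subset\mathbb H$ be compact and let $D\subset\mathbb H$ be an open disc. There are $m\ge2$, distinct points $a_2,\dots,a_m\in D$ and a continuous map $w:Z\times[0,1]\to D^m$, whose entries are always distinct, such that*
$$\chi_{(z,a_2,\dots,a_m)}=\int_0^1\chi_{w(z,s)}\,ds\qquad\text{for all }z\in Z.$$

*Proof.* The set $\{q_z:z\in D\}$ is open among monic real quadratics. Choose in it affinely independent elements $p_1,p_2,p_3$ whose average is some $q_a$ with $a\in D$. They form a basis of the real polynomials of degree at most $2$.

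*Step 1: a positive combination.* Let $\zeta\mapsto y$ be the invertible linear map of $\mathbb R^3$ that sends $\zeta=(X^2,X,1)$ to $y=(p_1,p_2,p_3)$. Define forms in $y$ by
$$Q(y)=\zeta_1\zeta_3-\zeta_2^2,\qquad\ell_z(y)=\zeta_1-2\Re(z)\zeta_2+|z|^2\zeta_3 .$$
Then $Q(p_1,p_2,p_3)=0$ and $\ell_z(p_1,p_2,p_3)=q_z$.

The real zeros of $Q$ are given by $\zeta=\pm(t^2,tu,u^2)$ with $t,u\in\mathbb R$. If $y$ lies in the simplex, then $(t,u)\ne0$ and the sign is $+$, because the homogenized $p_i$ are positive definite. At such a zero, $\ell_z(y)=|t-zu|^2>0$. By compactness, for a large constant $H$ the quartic
$$F_z(y)=\ell_z(y)(y_1+y_2+y_3)^3+HQ(y)^2$$
is positive on the simplex for every $z\in Z$.

Apply Pólya's theorem to $F_z$. Positivity of all coefficients is an open condition in $z$ and persists when the exponent grows. So a single exponent $m-4$ works for all $z\in Z$. Substituting $y=(p_1,p_2,p_3)$ and dividing by $3^{m-1}$ gives
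$$q_z\,q_a^{m-1}=\sum_{|\nu|=m}\lambda_\nu(z)\,p^\nu,\qquad p^\nu=p_1^{\nu_1}p_2^{\nu_2}p_3^{\nu_3},\tag{2}$$
with continuous positive weights $\lambda_\nu$.

*Step 2: stability.* The $p^\nu$ span all polynomials of degree at most $2m$, and the weights in (2) are bounded below on $Z$. Consequently there is $\epsilon>0$ with the following property. If $|a_j-a|\le\epsilon$ for all $j$, and $\tilde p_\nu$ are monic polynomials of degree $2m$ within $\epsilon$ of $p^\nu$, then
$$\chi_{(z,a_2,\dots,a_m)}=\sum_\nu\tilde\lambda_\nu(z)\,\tilde p_\nu\tag{3}$$
with continuous positive weights. Indeed, it suffices to correct $\lambda(z)$ using the pseudo-inverse of the surjective map $\lambda\mapsto\sum_\nu\lambda_\nu\tilde p_\nu$, and this correction is $O(\epsilon)$ uniformly in $z$. Comparing leading coefficients shows that the new weights sum to $1$.

*Step 3: a path.* Choose distinct $a_j\in D$ within $\epsilon$ of $a$. The space of $m$-tuples of distinct points of $D$ is path-connected. Take a path $\varpi:[0,1]\to D^m$ in this space such that $\chi_{\varpi(t)}$ passes within $\epsilon/2$ of every $p^\nu$. Concentrating near the corresponding times, choose positive continuous probability densities $\varrho_\nu$ on $[0,1]$ such that
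$$\tilde p_\nu=\int_0^1\chi_{\varpi(t)}\,\varrho_\nu(t)\,dt$$
is within $\epsilon$ of $p^\nu$.

Let $t(z,\cdot)$ be the inverse distribution function of the density $\sum_\nu\tilde\lambda_\nu(z)\varrho_\nu$. This density is positive and jointly continuous, so $t$ is jointly continuous. By (3), $w(z,s)=\varpi(t(z,s))$ has the required average. ∎

For compact sets $Z,Z'\subset\mathbb H$, write $Z\xrightarrow{C}Z'$ if there are a tuple $a\in(Z')^{m-1}$ and continuous maps $c(z)$, $g(z,s)$, $P(z,s)$ and $w(z,s)\in(Z')^m$, for $z\in Z$ and $s\in[0,1]$, such that
$$\Delta(z,a)+gc^T=P\Delta(w)P^{-1},\qquad\int_0^1g\,ds=0,\qquad\|P^{\pm1}\|\le C.\tag{4}$$
Here $c,g\in\mathbb R^{2m}$ and $P$ is a real matrix. Multiplying the first identity by $\rho>0$ and adding $xI$ with $x\in\mathbb R$ shows that
$$Z\xrightarrow{C}Z'\quad\Longrightarrow\quad x+\rho Z\xrightarrow{C}x+\rho Z'.\tag{5}$$

**Lemma 4.** *If $\operatorname{int}Z'\not\subset Z$, then $Z\xrightarrow{C}Z'$ for some $C$.*

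*Proof.* Apply Lemma 3 with a disc $D\subset Z'\setminus Z$. Let $\mathcal P$ be the space of real polynomials of degree less than $2m$, and let $\ell(f)$ be the coefficient of $X^{2m-1}$ in $f$. For a monic $\chi$ of degree $2m$, define the companion operator on $\mathcal P$ by
$$T_\chi f=Xf-\ell(f)\chi .$$
If $w\in\mathbb H^m$ has distinct entries, the evaluation map $V_wf=(f(w_j))_j$ is a real isomorphism from $\mathcal P$ onto $\mathbb C^m$, and $V_wT_{\chi_w}=\Delta(w)V_w$.

Take $u=(z,a)$, whose entries are distinct, and $w=w(z,s)$. Conjugate the identity $T_{\chi_w}=T_{\chi_u}+(\chi_u-\chi_w)\ell$ by $V_u$. This gives the first identity in (4), with
$$g=V_u(\chi_u-\chi_w),\qquad c^T=\ell V_u^{-1},\qquad P=V_uV_w^{-1}.$$
Lemma 3 gives $\int_0^1g\,ds=0$, and compactness bounds $P^{\pm1}$. ∎

### C.3 Iterating the construction

Let $Z\subset\mathbb C$ be compact. Say that a real $2n\times2n$ matrix $A$ *reaches* $(Z,C)$ if, for every $\eta>0$, there are a smooth $\phi$ and continuous $P$ and $w$ on $\mathbb T^{2n}$ such that, everywhere,
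$$\|A+\nabla\phi-P\Delta(w)P^{-1}\|\le\eta,\qquad w\in Z^n,\qquad\|P^{\pm1}\|\le C.\tag{6}$$
Three facts are immediate.

- $\Delta(z)$ reaches $(Z,1)$ whenever $z\in Z$.
- If each $A_j$ reaches $(Z_j,C)$, their finite direct sum reaches $(\bigcup_jZ_j,C)$.
- Permuting complex coordinates, or conjugating one of them, preserves the property. In particular, an entry $z$ of a matrix $\Delta(z,\dots)$ may be replaced by $\bar z$.

**Lemma 5.** *If $A$ has size $2n$ and reaches $(Z,C)$, and $Z\xrightarrow{C'}Z'$ with tuple $a$, then $A\oplus\Delta(a)^{\oplus n}$ reaches $(Z',CC')$.*

*Proof.* Take $\phi,P,w$ from (6), and regard them as functions on $\mathbb T^{2nm}$ that do not depend on the new coordinates. Extend $\phi$ by zero components. Let $\hat P$ be $P\oplus I$ composed with the permutation that groups the $j$-th old coordinate with the $j$-th copy of $a$. Then $A\oplus\Delta(a)^{\oplus n}+\nabla\phi$ is within $\eta$ of
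$$\hat P\Big[\bigoplus_{j=1}^n\Delta(w_j,a)\Big]\hat P^{-1}.$$

Let $c,g,P',w'$ be the maps in (4), and let $\iota_j$ be the inclusion of the $j$-th block. For each $j$, apply Lemma 2 to
$$g_j(x,s)=\hat P(x)\,\iota_j\,g(w_j(x),s),\qquad c_j(x)=\hat P(x)^{-T}\iota_j\,c(w_j(x)).$$
This gives $\phi_j$ and $\sigma_j$. In the frame $\hat P$, the term $g_jc_j^T$ adds $gc^T$ to the $j$-th diagonal block and changes nothing else.

After replacing $\phi$ by $\phi+\sum_j\phi_j$, the Jacobian is therefore within $(n+1)\eta$ of
$$\hat P\Big[\bigoplus_{j=1}^nP_j'\,\Delta(w_j')\,(P_j')^{-1}\Big]\hat P^{-1},$$
where $P_j'$ and $w_j'$ are $P'$ and $w'$ evaluated at $(w_j(x),\sigma_j(x))$. The frame $\hat P\bigoplus_jP_j'$ is continuous, and it and its inverse have norm at most $CC'$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 6.** *There is an absolute constant $\beta\ge1$ with the following property. Let $D\subset\mathbb H$ be a closed disc, let $z\notin\mathbb R$, and let $\rho\le|z|\le2\rho$. Then some matrix $\Delta(z,\dots)$ reaches $\big(\rho D,\ C_D(|z|/|\Im z|)^\beta\big)$, where $C_D$ depends only on $D$.*

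*Proof.* By scaling and conjugation, assume that $\rho=1$ and $z=x+i\delta$ with $\delta>0$. Let $B$ be the closed disc with center $i$ and radius $1/2$. Lemma 4 gives $B\xrightarrow{2^\beta}2B$ for an absolute constant $\beta\ge1$.

Let $k\ge0$ be the least integer with $2^k\delta\ge1$. Then $2^k\delta\le2$, so $2^k\le2|z|/\delta$. By (5), each arrow in
$$x+\delta B\to x+2\delta B\to\dots\to x+2^k\delta B$$
holds with constant $2^\beta$. The first set contains $z$, and the last lies in the fixed rectangle
$$Z_*=\{|\Re\lambda|\le3,\ \tfrac12\le\Im\lambda\le3\}.$$

Choose a closed disc $D'\subset\mathbb H$ disjoint from $Z_*$ and $D$. By Lemma 4, $Z_*\to D'\to D$ with constants that depend only on $D$. Start from $\Delta(z)$ and apply Lemma 5 along all these arrows. The total constant is $2^{k\beta}$ times a constant that depends only on $D$. ∎

*Proof of Theorem 1.* We first give a criterion. Suppose that $C^2<M$ and that, for each $z\in\Lambda$, some $\Delta(z,\dots)$ reaches $(Z_z,C)$ with $Z_z\subset\operatorname{int}K$ compact. Then $\Lambda$ is hidden. Indeed, given a finite list, take the direct sum of the corresponding matrices. It reaches $(Z,C)$ for a compact $Z\subset\operatorname{int}K$. The matrices $P\Delta(w)P^{-1}$ allowed in (6) form a compact set that does not depend on $\eta$, and this set lies in $\mathcal O$ by Lemma 1(iii). For small $\eta$, all values of $A+\nabla\phi$ lie in $\mathcal O$.

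For (i) and (ii), set $b=1/(4\beta)$. On the slit annulus,
$$|z|/|\Im z|\le1/\sin\alpha\le2/\alpha=4M^b.$$
The constant in Lemma 6 is thus at most $C=4^\beta C_DM^{1/4}$, and $C^2<M$ once $M>(4^\beta C_D)^4$.

(i) Take a closed disc $D\subset\mathbb H\cap\operatorname{int}K$ and $\rho=1$.

(ii) Take a closed disc $D\subset\mathbb H\cap\operatorname{int}S_I(1,2)$, which depends only on $I$. For $\gamma\le|z|\le L$, let $\rho=\min(|z|,L/2)$. Then $\rho\le|z|\le2\rho$ and $\gamma\le\rho\le L/2$, so $\rho D\subset\operatorname{int}K$.

(iii) Points of the circle that lie in $\operatorname{int}K$ satisfy the criterion with $C=1$. The remaining points form a set $Z\cup\bar Z$ with $Z\subset\mathbb H$ compact. Take a closed disc $D\subset\mathbb H\cap\operatorname{int}K$. Lemma 4 gives $Z\xrightarrow{C}D$, and Lemma 5 verifies the criterion for $M>C^2$. ∎

*Proof of Corollary 1.* By Theorem 1(i), the point $z=e^{3\pi i/4}$ is hidden. Take $v(\omega)=\Delta(z,\dots)\omega+\phi(\omega)$, with $\phi$ bounded. With step size $\eta>0$, the first complex coordinate evolves as $x\mapsto\xi x+O(1)$, where the error is bounded uniformly in $\omega$. Here $\xi=1-\eta z$ for the gradient method and $\xi=1-\eta z+\eta^2z^2$ for EG. In both cases $\Re\xi=1+\eta/\sqrt2>1$, so a large enough initial coordinate grows geometrically. ∎

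## D Proofs of lower bounds

We first show that the germ of a field at a point can be replaced by an uninformative one.

**Lemma 7.** *Let $v$ be smooth with Jacobians in $\mathcal O$, and let $J_0$ lie in the same path component of $\mathcal O$ as $\nabla v(\bar\omega)$. Then $v$ can be modified in an arbitrarily small ball around $\bar\omega$ so that it equals $v(\bar\omega)+J_0(\omega-\bar\omega)$ near $\bar\omega$, while remaining smooth with Jacobians in $\mathcal O$.*

*Proof.* Assume that $\bar\omega=0$, and let $J_1=\nabla v(0)$. Let $\psi$ be a smooth cutoff supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Subtract $\psi(\omega/r)\,(v(\omega)-v(0)-J_1\omega)$ from $v$. On the ball of radius $r$, the new Jacobian is $J_1+O(r)$, which lies in $\mathcal O$ for small $r$. The field is now affine on the ball of radius $r/2$.

Choose a smooth path $J:\mathbb R\to\mathcal O$ equal to $J_0$ on $(-\infty,0]$ and to $J_1$ on $[1,\infty)$. On the ball of radius $r/2$, replace the field by
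$$v(0)+J\big(2+\epsilon\log(2\|\omega\|/r)\big)\,\omega .$$
This changes nothing near the boundary, and it gives the required germ at $0$. The Jacobian is within $\epsilon\|J'\|_\infty$ of the compact path, so it lies in $\mathcal O$ for small $\epsilon$. ∎

*Proof of Proposition 1.*

*Step 1: an affine problem.* Give the complex polynomials of degree at most $T$ the norm $\max_\Lambda|p|$. The dual unit ball is the convex hull of the compact set of functionals $p\mapsto e^{it}p(z)$, with $z\in\Lambda$ and $t\in\mathbb R$. Hence
$$p(0)=\sum_{j=1}^n\mu_j\,p(z_j),\qquad z_j\in\Lambda,\qquad\sum_j|\mu_j|\le\Gamma .$$

Apply Definition 2 to the list $z_1,\dots,z_n$ followed by $T$ further copies of $z_1$. This gives $d$, $A$ and $\phi$, none of which depends on the method. We regard $A$ as a diagonal complex matrix. Let $f_1,\dots,f_T$ be the coordinate vectors of the $T$ extra copies, and set $J_0=A+\nabla\phi(0)$.

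Let $x^*$ be the unit vector with coordinates $(|\mu_j|/\sum_l|\mu_l|)^{1/2}$ for $j\le n$, and zero elsewhere. By Cauchy–Schwarz, $|p(0)|\le\Gamma\|p(A)x^*\|$. With complex spans, define
$$\mathcal K_t=\operatorname{span}(Ax^*,\dots,A^tx^*),\qquad E_t=\mathcal K_t\oplus\operatorname{span}(f_1,\dots,f_t).$$
The vectors $f_j$ are orthogonal to $x^*$ and to $\mathcal K_T$, so
$$\operatorname{dist}(x^*,E_T)=\min_{\deg p\le T,\ p(0)=1}\|p(A)x^*\|\ge1/\Gamma.\tag{7}$$

*Step 2: a resisting oracle.* We construct a unitary map $U$ while running the method. At stage $t$, it is a complex-linear isometry defined on $E_t$, and $\omega_t\in UE_t$. This holds for $t=0$.

Extend $U$ isometrically to $\mathcal K_{t+1}\oplus\operatorname{span}(f_1,\dots,f_t)$. This space contains $A(U^{-1}\omega_t-x^*)$, so we can answer the query with the germ
$$\omega\mapsto UA(U^{-1}\omega_t-x^*)+J_0(\omega-\omega_t).\tag{8}$$
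The method then produces $\omega_{t+1}$. Let $Uf_{t+1}$ be the normalized component of $\omega_{t+1}$ orthogonal to the current range of $U$. If that component is zero, take any unit vector orthogonal to the range. Then $\omega_{t+1}\in UE_{t+1}$.

At the end, extend $U$ to the whole space and set $\omega^*=Ux^*$. By (7), $\|\omega_T-\omega^*\|\ge1/\Gamma$.

*Step 3: a game that gives these answers.* Consider
$$v_N(\omega)=UA(U^{-1}\omega-x^*)+N^{-1}U\phi(NU^{-1}\omega).$$
Its Jacobians lie in a compact connected subset of $\mathcal O$ that does not depend on $N$ and contains $UJ_0U^{-1}$. The unitary group is path-connected, so this subset lies in the path component of $J_0$.

At the finitely many points $\omega_0,\dots,\omega_{T-1},\omega^*$, cancel the second term of $v_N$ using fixed bump functions with disjoint supports. This changes the Jacobian by $O(1/N)$, so for large $N$ it stays in the same component of $\mathcal O$. Finally, apply Lemma 7 in small disjoint balls around these points.

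The resulting field is smooth, belongs to $\mathcal V_d(K,M)$, vanishes at $\omega^*$, and has the germ (8) at every query. The method therefore outputs $\omega_T$ on it. ∎

It remains to bound $\Gamma$ for the slit annulus.

**Lemma 8.** *Let $\kappa=L/\gamma\ge2$ and $0<\alpha\le1/2$. If $\deg p\le T$ and $|p|\le1$ on $\Lambda(\gamma,L,\alpha)$, then $|p(0)|\le\exp\big(8T\kappa^{-1/(2\alpha)}\big)$.*

*Proof.* The slit annulus contains the disc with center $3iL/4$ and radius $L/4$. The maximum principle for $p(z)/(z-3iL/4)^T$ outside this disc gives $|p(z)|\le7^T\le e^{2T}$ for $|z|\le L$.

Parametrize the two slits by $z=\pm\sqrt{\gamma L}\,e^{x+iy}$, with $|x|\le\frac12\log\kappa$ and $|y|\le\alpha$. On this rectangle, $\log|p|$ is subharmonic. It is at most $0$ on the sides $|y|=\alpha$ and at most $2T$ on the other two sides. Since $\cos1\ge1/2$, it is dominated on the boundary, and hence everywhere, by the harmonic function
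$$4T\,\frac{\cos(y/\alpha)\cosh(x/\alpha)}{\cosh\big((\log\kappa)/(2\alpha)\big)}.$$
At $x=0$ this function is at most $8T\kappa^{-1/(2\alpha)}$. The same bound on $\log|p|$ thus holds on the whole circle $|z|=\sqrt{\gamma L}$, and so at its center. ∎

*Proof of Theorem 2.* For (i) and (ii), combine Theorem 1, Proposition 1 and Lemma 8, noting that $1/(2\alpha)=M^b$. For (iii), the hidden circle surrounds $0$, so the maximum principle gives $\Gamma=1$ for every $T$. ∎

## E Global convergence proofs

*Proof of Theorem 3.* By (1), $v$ is $ML$-Lipschitz. Write $v_j(\omega)=v(\omega)+s_j\omega$. By Lemma 1(i) and the Hadamard–Lévy theorem,
$$\|v_j(\omega)-v_j(\omega')\|\ge6h_j\|\omega-\omega'\|.\tag{9}$$
The distance to $K$ is $1$-Lipschitz and $M\ge1$, so $6h_{j+1}\ge5h_j$.

We show by downward induction that $R_j(\cdot,u)$ divides the residual $\|v_j(\omega)-u\|$ by at least $4$.

For $j=n$, let $e=v_n(\omega)-u$ and $\omega'=R_n(\omega,u)=\omega-e/s_n$. The new residual is $v(\omega')-v(\omega)$, whose norm is at most $ML\|e\|/s_n\le\|e\|/4$.

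For $j<n$, let $e=v_j(\omega)-u$, $u'=u+h_j\omega$ and $\omega'=R_{j+1}(\omega,u')$. Since $v_{j+1}(\omega)-u'=e$, the induction hypothesis gives $\|v_{j+1}(\omega')-u'\|\le\|e\|/4$. By (9) at index $j+1$,
$$5h_j\|\omega'-\omega\|\le\tfrac54\|e\|.$$
Hence
$$\|v_j(\omega')-u\|=\|v_{j+1}(\omega')-u'-h_j(\omega'-\omega)\|\le\tfrac12\|e\|.$$
Two such steps give the factor $4$.

Taking $j=0$ and $u=0$ yields $\|v(\omega^{(k)})\|\le4^{-k}\|v(\omega^{(0)})\|$. The stated rate follows from
$$(\gamma/M)\|\omega-\omega^*\|\le\|v(\omega)\|\le ML\|\omega-\omega^*\|.$$

One iteration uses $2^n$ evaluations. Each step of the sequence $(s_j)$ multiplies $\gamma+s_j$ by at least $1+\theta/(6M)\ge e^{\theta/(7M)}$, and the sequence has stopped by the time $\gamma+s_j\ge5ML$. Thus $n\le1+(7M/\theta)\log(5M\kappa)$, which gives $2^n\le2(5M\kappa)^{5M/\theta}$. ∎

*Proof of Corollary 2.* The lower bound is Theorem 2(ii). Since $\theta\ge1/\sqrt2$, Theorem 3 gives
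$$T_\varepsilon\le2(5M\kappa)^{8M}\big\lceil\log_4(M^2\kappa/\varepsilon)\big\rceil.$$
For $\kappa\ge2$ and $\varepsilon\le1/2$, this is at most $\kappa^{M^2}\log(1/\varepsilon)$ once $M$ exceeds an absolute constant. ∎
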